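# Knowing When to Stop: A Characterization of the Feedback that Permits Tuning-Free Offline Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization with the $\chi^2$-divergence provably prevents reward overoptimization, provided its strength is set from a bound on the error of the reward model. For language models such bounds are vacuous, and the strength is chosen on held-out preferences. We ask whether held-out feedback can replace the bound. We assume bounded rewards, responses drawn from a known reference policy, and a known model of the annotator.

With one Bradley–Terry label per pair, the answer is no in the worst case. However much held-out data it has, every algorithm either forgoes a constant gain under a perfect reward model, or falls a constant below the reference policy under an arbitrarily accurate one.

We then characterize the feedback that suffices, among all shift-invariant protocols with finitely many outcomes and Lipschitz log-likelihood. The tuned single-policy concentrability guarantee is attainable without tuning, at every reward range, if and only if a quantity we call the *masking coefficient* is finite at every range. A stopping rule for $\chi^2$-regularization attains it, with no extra logarithmic factor. Choosing a favorite among $K$ responses fails for every $K$. A second independent label, a Rao–Kupper tie option, or a Plackett–Luce ranking of three responses succeeds. For twice-labeled pairs we also obtain the optimal model selection rate, and a direct alignment objective that certifies true reward without any realizability assumption.

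## 1 Introduction

Alignment methods train a language model against a reward model, explicit or implicit, that has been fitted to human comparisons (Christiano et al., 2017; Rafailov et al., 2023). As training proceeds, true reward tends to rise and then fall while the proxy keeps improving. This is known as *overoptimization* (Gao et al., 2023).

Huang et al. (2024) asked whether overoptimization reflects a lack of information or a flaw in the algorithms, and gave strong evidence for the second view. Their algorithm, $\chi$PO, uses $\chi^2$-regularization to achieve regret of order $\sqrt{\mathcal C^\pi\log|\Pi|/n}$ against a comparator $\pi$. Here $\Pi$ is a realizable policy class, $n$ is the sample size, and $\mathcal C^\pi$ measures how well the data cover $\pi$.

This guarantee uses $\log|\Pi|/n$, a bound on the squared reward error, to set the regularization strength $\beta$. Other pessimistic methods take a similar input (Zhu et al., 2023; Zhan et al., 2024; Liu et al., 2024; Huang et al., 2025). For a large network the bound is vacuous, although the actual error may be small. In practice one selects $\beta$ using held-out comparisons. This leaves two questions.

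- Can held-out preferences replace the error bound? If they cannot, overoptimization is an information-theoretic problem for anyone who lacks that bound.
- If ordinary preferences are not enough, what must annotators be asked?

### 1.1 Contributions

Let $\varepsilon$ be the unknown root-mean-square error of a given reward model under the reference policy. With $\varepsilon$ known, regret $O(\varepsilon\sqrt{\mathcal C^\pi})$ is achievable. We call an algorithm *tuning-free* if it uses $n$ held-out samples to achieve $O(\sqrt{\mathcal C^\pi(\varepsilon^2+1/n)})$ without knowing $\varepsilon$. Throughout, rewards are bounded, constants may depend on their range, and the reference policy and the law of the feedback are known.

**Single labels are insufficient (Theorem 3.1).** With one Bradley–Terry label per pair, no algorithm has a worst-case bound in terms of $(\mathcal C^\pi,\varepsilon,n)$ that vanishes with $\varepsilon$ and $1/n$. For a realizable class of log-size $D$, exploiting a correct reward model at coverage $M$ while remaining safe requires $\Omega(MD)$ singly labeled pairs. In contrast, $O(M)$ doubly labeled pairs suffice for every $D$.

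**A characterization (Theorems 4.3 and 4.4).** We consider all finite-outcome protocols that are shift-invariant and have Lipschitz log-likelihood. The masking coefficient of a protocol measures how much reward can be lost, relative to a prediction, without visibly changing the feedback.

> *Tuning-free alignment is possible at every reward range if and only if the masking coefficient is finite at every reward range.*

One algorithm, $\chi$Stop, succeeds for all protocols that meet this condition. Proposition 5.1 evaluates the condition for common forms of feedback. It also locates the failure of single labels in prompts whose reference responses are nearly tied under the reward model.

**Model selection (Theorem 5.2).** Suppose the true reward has unknown complexity $d^\star\le D$. With $n$ singly and $m$ doubly labeled pairs, the optimal adaptive regret is of order
$$\sqrt{\mathcal C^\pi\Big(\frac{d^\star}{n}+\min\Big\{\frac Dn,\frac1m\Big\}\Big)},$$
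where optimality holds for $1\ll D\ll n$. Without second labels one pays for the largest class. With $n/d^\star$ of them the cost disappears.

**Direct alignment with a certificate (Theorem 6.1).** For doubly labeled pairs we give an objective that lower-bounds the true improvement of every policy in an arbitrary finite class. The parameter $\beta$ can be optimized together with the policy.

**Technical highlights.** Reward is a nonlinear function of the label probabilities and has no unbiased estimator. We show that a *one-sided* estimator is enough: a statistic that never overstates reward in expectation and is exact where the reward model is right. By convex duality, the least standard deviation of such a statistic is the masking coefficient. A sparse mixture construction then turns any witness to a large coefficient into a lower bound for all algorithms.

### 1.2 Paper Organization

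Section 2 sets up the problem and Section 3 gives the lower bound for single labels. Section 4 presents the algorithm and the characterization, which Section 5 applies. Section 6 treats direct alignment. Further related work and all proofs are in the appendix.

**Notation.** We write $\sigma(z)=1/(1+e^{-z})$ and $z_+=\max\{z,0\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and subscripts list any further dependence.

## 2 Background

### 2.1 Alignment from Human Feedback

Prompts $x\in\mathcal X$ are drawn from an unknown distribution $\rho$. A policy $\pi$ maps each prompt to a distribution on responses $\mathcal A$. Both sets are finite, and their sizes play no role. The reference policy $\pi_{\rm ref}$ is known and has full support. The true reward is $r^\star:\mathcal X\times\mathcal A\to[0,R]$ for a known $R\ge1$. Write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $a\sim\pi(\cdot\mid x)$, and put
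$$J(\pi)=\mathbb E_\pi[r^\star],\qquad w_\pi=\pi/\pi_{\rm ref},\qquad \mathcal C^\pi=\mathbb E_{\rm ref}[w_\pi^2]\ge1 .$$

**Definition 2.1 (Feedback protocol).** A protocol consists of $K\ge2$, a finite set $\mathcal Y$, and positive probabilities $P(y\mid\mathbf r)$ for $y\in\mathcal Y$ and $\mathbf r\in\mathbb R^K$. These are unchanged when a constant is added to all coordinates of $\mathbf r$, and for some $\ell$ they satisfy
$$|\log P(y\mid\mathbf r)-\log P(y\mid\mathbf r')|\le\ell\|\mathbf r-\mathbf r'\|_\infty .$$
A sample consists of $x\sim\rho$, independent responses $a_1,\dots,a_K\sim\pi_{\rm ref}(\cdot\mid x)$, and a label $y\sim P(\cdot\mid r^\star(x,a_1),\dots,r^\star(x,a_K))$.

We set $\kappa=e^{2\ell R}$. A *singly labeled pair* has $K=2$, and $a_1$ is preferred with the Bradley–Terry probability $\sigma(r_1-r_2)$. A *doubly labeled pair* carries two conditionally independent labels of this kind. Both satisfy the definition with $\ell=4$.

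The learner is given a reward model $\hat r:\mathcal X\times\mathcal A\to[0,R]$, obtained in any way that is independent of the samples. Prompt-dependent shifts are irrelevant, so we define its error by
$$\xi(x,a)=(r^\star-\hat r)(x,a)-\mathbb E_{\rm ref}[r^\star-\hat r\mid x],\qquad \varepsilon^2=\mathbb E_{\rm ref}[\xi^2].$$

### 2.2 $\chi^2$-Regularization and the Role of the Error Bound

For $\beta>0$, let the threshold $\lambda_\beta(x)$ solve $\mathbb E_{\rm ref}[(\hat r-\lambda_\beta)_+\mid x]=\beta$. Define
$$h_\beta=(\hat r-\lambda_\beta)_+,\qquad \pi_\beta=\pi_{\rm ref}\,h_\beta/\beta,\qquad v_\beta(x)=\mathbb E_{\rm ref}[h_\beta^2\mid x],\qquad u(\beta)^2=\mathbb E_{x}[v_\beta(x)].$$
The policy $\pi_\beta$ maximizes $\mathbb E_\pi[\hat r]-\frac\beta2\mathcal C^\pi$. It is the $\chi^2$-regularized policy studied by Huang et al. (2024, 2025).

**Lemma 2.2.** For all $\beta>0$ and all policies $\pi$,
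$$J(\pi)-J(\pi_\beta)\le\big(u(\beta)+\varepsilon\big)\sqrt{\mathcal C^\pi}-\beta^{-1}\big(u(\beta)^2+\mathbb E_{\rm ref}[h_\beta\xi]\big).\tag{1}$$

If $u(\beta)\ge\varepsilon$, the last bracket is nonnegative by Cauchy–Schwarz. Choosing $u(\beta)=\varepsilon$ therefore gives regret $2\varepsilon\sqrt{\mathcal C^\pi}$ against all comparators at once, and $u$ can be estimated from unlabeled prompts. Huang et al. (2024, Corollary 3.1) left open a data-driven choice of $\beta$ with this simultaneous property. For the policies $\pi_\beta$, the only obstacle is that $\varepsilon$ is unknown.

**Definition 2.3 (Price of tuning).** The price $\Lambda_R\in[0,\infty]$ of a protocol is the infimum of those $\Lambda>0$ for which some algorithm has the following guarantee. For every instance with range $R$ and every $n$, given $\hat r$, $\pi_{\rm ref}$ and $n$ samples, it returns $\hat\pi$ such that with probability at least $3/4$,
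$$J(\pi)-J(\hat\pi)\le\Lambda\sqrt{\mathcal C^\pi(\varepsilon^2+1/n)}\qquad\text{for all }\pi .$$

## 3 Insufficiency of Single Labels

Consider a rare response whose reward exceeds that of the typical response by $\log4$ on three quarters of the prompts, and is far lower on the rest. It wins at least 60% of its comparisons, although its mean reward can be very low. Unless the learner discovers which prompts are which, its labels look like those of a response that is slightly better on every prompt.

**Theorem 3.1.** For each $R\ge1$ there is $c=c(R)>0$ with the following property. For all $M,D\ge1/c$ there exist $\rho$, $\pi_{\rm ref}$, a policy $\pi^\star$ with $\mathcal C^{\pi^\star}=M$, and a class $\mathcal R\ni r_0$ of $[0,R]$-valued rewards with $\log|\mathcal R|\le D$, such that:

1. For every $r^\star\in\mathcal R$, the model $\hat r=r_0$ has $\varepsilon^2\le R^2/M$.
2. Consider any algorithm that knows $\rho$, $\pi_{\rm ref}$ and $\mathcal R$, and receives $n\le cMD$ singly labeled and $m\le cM$ doubly labeled pairs. At least one of the following holds.
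   - (a) For $r^\star=r_0$, we have $J(\pi^\star)-J(\hat\pi)\ge c$ with probability at least $1/3$.
   - (b) For some $r^\star\in\mathcal R$, we have $J(\pi_{\rm ref})-J(\hat\pi)\ge c$ with probability at least $1/3$.

Take $m=0$. The theorem rules out every regret bound $F(\mathcal C^\pi,\varepsilon,n)$ that holds with probability $3/4$ and tends to zero as $(\varepsilon,1/n)\to(0,0)$ for fixed coverage. Indeed, choosing $M$ and then $n$ large would exclude both alternatives, while $D$ can be chosen last. In particular, no rule based on held-out win rates, held-out likelihood or ensemble disagreement has such a guarantee.

## 4 Tuning-Free Alignment

### 4.1 Framework: The Masking Coefficient

Let $\mu$ be a finitely supported distribution on $\mathbb R$. For $z\in\mathbb R$, let $Q_{z,\mu}$ be the law of $(i,\mathbf o,y)$ generated as follows. The position $i$ is uniform on $\{1,\dots,K\}$. The opponents' rewards are $\mathbf o\sim\mu^{\otimes(K-1)}$. The label $y$ is drawn with reward $z$ in position $i$ and rewards $\mathbf o$ elsewhere.

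For a finitely supported $\nu$ with mean $\bar\nu$, put $Q_{\nu,\mu}=\mathbb E_{z\sim\nu}Q_{z,\mu}$. Write $\chi(Q'\|Q)=\|dQ'/dQ-1\|_{L_2(Q)}$.

**Definition 4.1 (Masking coefficient).** For an interval $I$ and $t\in I$, with the convention $0/0=0$,
$$\Gamma_I(\mu,t)=\sup_{\operatorname{supp}\nu\subset I}\frac{(t-\bar\nu)_+}{\chi(Q_{\nu,\mu}\|Q_{t,\mu})},\qquad 
\Gamma_R=\sup_{\substack{0<t\le R\\ \operatorname{supp}\mu\subset[0,t)}}\Gamma_{[0,R]}(\mu,t).$$

Here $t$ is the predicted reward of a response that is expected to beat its opponents, and $\nu$ describes its actual reward. The numerator is the shortfall, and the denominator is the evidence that the shortfall leaves in the feedback.

**Lemma 4.2 (One-sided scores).** For $G<\infty$, we have $\Gamma_I(\mu,t)\le G$ if and only if there is a function $g(i,\mathbf o,y)$ with
$$\mathbb E_{Q_{t,\mu}}[g\mid i,\mathbf o]=0,\qquad \mathbb E_{Q_{t,\mu}}[g^2]\le G^2,\qquad \mathbb E_{Q_{z,\mu}}[g]\le z-t\quad\text{for all }z\in I.\tag{2}$$

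### 4.2 The $\chi$Stop Algorithm

The last bracket in (1) is nonnegative exactly when $\mathbb E_{\pi_\beta}[\hat r+\xi]\ge\mathbb E_x[\lambda_\beta]$. In words, the true reward of the policy, after centering, must clear the policy's own threshold. The algorithm tests this condition directly and never estimates $\varepsilon$.

Let $\mu_x$ be the law of $\hat r(x,a)$ under $a\sim\pi_{\rm ref}(\cdot\mid x)$. Call $(x,a)$ *rare* if $\mu_x([\hat r(x,a),\infty))\le1/(2K)$. Suppose that $G\ge1$ satisfies
$$\Gamma_{[-R,2R]}(\mu_x,\hat r(x,a))\le G\qquad\text{for all rare }(x,a),\tag{3}$$
and let $g_{x,a}$ be a corresponding score from Lemma 4.2. Condition (3) involves only known objects.

For each sample, draw a uniform position $i$, put $a=a_i$, and let $\mathbf o=(\hat r(x,a_j))_{j\ne i}$. Define $S=g_{x,a}(i,\mathbf o,y)$ if $(x,a)$ is rare, and $S=0$ otherwise.

> **Algorithm 1: $\chi$Stop**
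>
> 1. Form two disjoint sets $\mathcal D_1,\mathcal D_2$ of $\lfloor n/2\rfloor$ samples each.
> 2. Set $\iota=\log(6/\delta)$ and $u_k=2^k\cdot500(R+\sqrt\kappa\,G)\sqrt{\iota/n}$.
> 3. For $k=0,1,\dots$ while $u_k\le R$:
>    - Find $\beta_k$ such that the average of $v_{\beta_k}(x)$ over $\mathcal D_1$ equals $u_k^2$.
>    - Let $\hat T_k$ be the median of means of $h_{\beta_k}(x,a)S$ over $\mathcal D_2$, with $N_k=\lceil8(k+1)\iota\rceil$ equal blocks.
>    - If $\hat T_k\ge-u_k^2/8$, return $\pi_{\beta_k}$.
> 4. Return $\pi_{\rm ref}$.

### 4.3 Theoretical Guarantees

**Theorem 4.3 (Guarantee for $\chi$Stop).** Fix a protocol as in Definition 2.1 and any $[0,R]$-valued reward model satisfying (3). With probability at least $1-\delta$, for all policies $\pi$ simultaneously,
$$J(\pi)-J(\hat\pi)\lesssim\sqrt{\mathcal C^\pi}\left[(K+\kappa\ell\sqrt K\,G)\,\varepsilon+(R+\sqrt\kappa\,G)\sqrt{\frac{\log(6/\delta)}n}\right].$$
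If $\Gamma_{3R}<\infty$, then (3) holds for every instance with $G=\max\{1,\sqrt2\,\Gamma_{3R}\}$.

No function class appears in this bound. Our main result is that its hypothesis is also necessary.

**Theorem 4.4 (Characterization).** For every protocol as in Definition 2.1 and every $R\ge1$,
$$\frac{\Gamma_R}{60\sqrt K}\ \le\ \Lambda_R\ \lesssim_{K,\ell,R}\ 1+\Gamma_{3R}.$$
Hence $\Lambda_R$ is finite for all $R$ if and only if $\Gamma_R$ is finite for all $R$.

The lower bound applies to all algorithms, whatever regularizer or output policy they use. Thus, if any method is tuning-free at all ranges for a protocol, so is $\chi^2$-regularization with this stopping rule.

## 5 Understanding the Characterization: What to Ask Annotators

### 5.1 Common Protocols

In a *best-of-$K$ choice*, response $i$ is selected with probability proportional to $e^{r_i}$. A *Plackett–Luce ranking* repeats this choice without replacement. In the *Rao–Kupper model* with threshold $\tau>0$, the first response wins with probability $\sigma(r_1-r_2-\tau)$, loses with probability $\sigma(r_2-r_1-\tau)$, and otherwise ties.

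**Proposition 5.1.** Fix $R\ge1$. The prices are as follows.

| Feedback | Price |
|---|---|
| One Bradley–Terry label | $\infty$ |
| One best-of-$K$ choice, for any $K\ge2$ | $\infty$ |
| One label, plus an independent second label with probability $\alpha\in(0,1]$ | $\asymp_R\alpha^{-1/2}$ |
| One Rao–Kupper label | finite |
| One full Plackett–Luce ranking of $K\ge3$ responses | finite |
| One Bradley–Terry label, restricted to instances where every $\mu_x$ has standard deviation at least $s\in(0,R/8]$ | $\asymp_R1/s$ |

Moreover, every pair protocol that reports only a winner and treats the two positions symmetrically has $\Lambda_R=\infty$ for all sufficiently large $R$.

Each successful protocol reveals the *square* of the error on a response, which cannot cancel across prompts. The last row shows that single labels also reveal it when a response meets opponents of different known strengths. They fail when typical responses are about equally good and a rare one is predicted to be better.

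### 5.2 The Value of a Second Label

Let $\mathcal R$ be a finite class of $[0,R]$-valued rewards with complexities $d:\mathcal R\to[1,D]$ satisfying $\sum_re^{-d(r)}\le1$. Assume $r^\star\in\mathcal R$ and write $d^\star=d(r^\star)$. Nested model classes are a special case.

**Theorem 5.2 (Model selection).** Suppose the learner has $n\ge1$ singly labeled and $m\ge0$ doubly labeled pairs, and let $\iota=\log(6/\delta)$.

1. An algorithm that does not know $d^\star$ achieves, with probability at least $1-\delta$ and for all $\pi$,
$$J(\pi)-J(\hat\pi)\lesssim_R\sqrt{\mathcal C^\pi\Big(\frac{d^\star+\iota}n+\min\Big\{\frac Dn,\frac\iota m\Big\}\Big)}.$$
2. There is $c'=c'(R)>0$ such that the following holds whenever $B\ge1$, $\zeta\ge0$ and $1/c'\le D\le c'n/B$. If an algorithm guarantees regret at most $\sqrt{\mathcal C^\pi(Bd^\star/n+\zeta)}$ for all $\pi$, with probability $3/4$ on every such problem, then
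$$B/n+\zeta\ge c'\min\{D/n,1/m\}.$$

Penalized likelihood already adapts the *reward error* to $d^\star$ from single labels. What the learner cannot do is verify that the error is small enough to act on. When $d^\star$ is large, second labels on a fraction $1/d^\star$ of the data provide that verification.

## 6 Direct Alignment from Doubly Labeled Pairs

One-sided scores also yield a training objective in the style of DPO and $\chi$PO. Take $m$ doubly labeled pairs $(x,a,a',y_1,y_2)$, where $y_j=1$ if $a$ is preferred and $y_j=0$ otherwise.

Let $\mathcal F$ be any finite set of pairs $(\pi,f)$, where $\pi$ is a policy and $f(x,a,a')\in[-R,R]$ predicts the reward margin. With $q=\sigma(f)$ and $b=3e^{2R}$, define
$$Z_f=f+\frac{(y_1+y_2)/2-q}{q(1-q)}-2e^{2R}(y_1-q)(y_2-q),\qquad W_{\pi,f}=w_\pi(x,a)\,\frac{b+Z_f}{2b}.$$
Let $\mathcal H=\{2^{-k}:0\le k\le\lceil\log_2m\rceil\}$ and $\iota_{\mathcal F}=\log(3|\mathcal F||\mathcal H|/\delta)$. The objective is
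$$\mathsf{LCB}(\pi,f)=\max\Big\{-R,\ \max_{\eta\in\mathcal H}\frac{2b}{\eta m}\Big(\sum_{\rm data}\log(1+\eta W_{\pi,f})-\iota_{\mathcal F}\Big)-b\Big\}.$$
It evaluates policies only on the responses in the data. The logarithm is the smoothing of Sakhi et al. (2024), and acts here as an implicit $\chi^2$ penalty. The product of residuals in $Z_f$ makes the bound valid for an arbitrary $f$.

**Theorem 6.1.** Let $\mathcal E(\pi,f)=\mathbb E_{x,\,a\sim\pi,\,a'\sim\pi_{\rm ref}}[(f(x,a,a')-r^\star(x,a)+r^\star(x,a'))^2]$. With probability at least $1-\delta$, all $(\pi,f)\in\mathcal F$ satisfy
$$0\le J(\pi)-J(\pi_{\rm ref})-\mathsf{LCB}(\pi,f)\le e^{2R}\Big(\tfrac14\mathcal E(\pi,f)+24\sqrt{\mathcal C^\pi\iota_{\mathcal F}/m}\Big).\tag{4}$$
On this event, if $(\hat\pi,\hat f)$ maximizes $\mathsf{LCB}$, the right side of (4) bounds $J(\pi)-J(\hat\pi)$ for every $(\pi,f)\in\mathcal F$.

Misspecification enters (4) quadratically and only under the comparator. Errors on the responses that the optimizer might be drawn toward do not appear.

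To compare with $\chi$PO, take finite sets $\Pi$ and $\mathcal B\subset(0,\infty)$ and the link $\phi(z)=z+\log z$. For each $\beta\in\mathcal B$, pair each $\pi\in\Pi$ with the margin $\beta\phi(w_\pi(x,a))-\beta\phi(w_\pi(x,a'))$, clipped to $[-R,R]$ and set to zero if a ratio vanishes. Let $\pi^\star_\beta$ maximize $J(\pi)-\frac\beta2(\mathcal C^\pi-1)-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})$ over all policies.

**Corollary 6.2.** For this $\mathcal F$, with probability at least $1-\delta$, for every policy $\pi$ and every $\beta\in\mathcal B$ such that $\pi^\star_\beta\in\Pi$,
$$J(\pi)-J(\hat\pi)\le\tfrac32\beta\,\mathcal C^\pi+\frac{288e^{4R}\iota_{\mathcal F}}{\beta m}.$$

With doubly labeled data, one optimization thus gives the $\chi$PO tradeoff for all realizable $\beta$ at once. It needs neither knowledge of which values are realizable nor a bound on implicit rewards.

## 7 Discussion

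Given a valid error bound, regularization solves overoptimization. Without one, the answer depends on the feedback, and the masking coefficient decides it. Standard preference data fall on the wrong side of this line, and small changes in annotation cross it.

The results have limits. The annotator model must be correct, and repeated labels must be conditionally independent. We count labels and treat expectations under $\pi_{\rm ref}(\cdot\mid x)$ as computable. We have not optimized the exponential dependence on $R$, and the two sides of Theorem 4.4 use the ranges $R$ and $3R$. Finally, the lower bounds concern expected reward. Win rate is linear in the labels and is not subject to this obstruction.

---

# Appendix

## A Additional Related Work

**Pessimistic alignment.** The closest setting is that of Huang et al. (2025). They analyze $\pi_\beta$ for a black-box reward model and implement it by rejection sampling, with $\beta$ tuned to the model's error. Zhao et al. (2025) give sharp rates for a fixed regularized objective. Barla et al. (2026) remove a different input of $\chi$PO, namely knowledge of the data distribution.

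**Model selection.** Lee et al. (2022) show that with observed rewards one cannot simultaneously adapt to approximation error, complexity and class-dependent feature coverage. Our coverage coefficient does not depend on the class, and our obstruction comes from the form of the feedback. The search over levels in Algorithm 1 is in the spirit of Lepski (1990) and Su et al. (2020).

**Hidden heterogeneity.** Averaged comparisons are known not to determine average utility when annotators or contexts differ in unobserved ways (Siththaranjan et al., 2024; Gölz et al., 2025). Chidambaram et al. (2025) show that three-way preferences help identify annotator types. In our lower bounds there is a single reward function and prompts are fully observed. Barber (2020) proves related limits for inference on binary regression functions, and Johnson et al. (2024) use paired labels to measure a predictor's own error. Ties and graded labels have been studied for fitting preference models (Rao and Kupper, 1967; Afsharrad et al., 2026).

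**Techniques.** Lemma 4.2 is a one-sided analogue of Barankin's (1949) duality for unbiased estimators. See also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The second-moment method for mixtures in Appendix C is classical (Ingster and Suslina, 2003).

## B Proofs of the Upper Bound

### B.1 The Regularization Path

**Proof of Lemma 2.2.** We have $\hat r\le\lambda_\beta+h_\beta$, with equality on the support of $\pi_\beta$. By Cauchy–Schwarz,
$$\mathbb E_\pi[\hat r+\xi]\le\mathbb E_x[\lambda_\beta]+(u(\beta)+\varepsilon)\sqrt{\mathcal C^\pi},$$
while
$$\mathbb E_{\pi_\beta}[\hat r+\xi]=\mathbb E_x[\lambda_\beta]+\beta^{-1}\big(u(\beta)^2+\mathbb E_{\rm ref}[h_\beta\xi]\big).$$
Subtract, noting that $\hat r+\xi$ differs from $r^\star$ by a function of $x$. ∎

The map $\lambda\mapsto\mathbb E_{\rm ref}[(\hat r-\lambda)_+\mid x]$ is continuous, is at least $-\lambda$, and decreases strictly until it reaches zero. Hence $\lambda_\beta$ is well defined, continuous and strictly decreasing in $\beta$, and $\lambda_\beta\ge-\beta$. It follows that
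$$\beta^2\le v_\beta(x)\le\beta(R+\beta),\tag{5}$$
and that $v_\beta(x)$ is a continuous increasing bijection of $(0,\infty)$ as a function of $\beta$. In particular, $\beta\le u(\beta)$.

**Lemma B.1.** Let $0<u_*\le R$. Choose $\hat\beta$ so that the average of $v_{\hat\beta}$ over $n'$ independent prompts is $u_*^2$. Then $u(\hat\beta)\in[u_*/2,2u_*]$ with probability at least $1-2\exp(-n'u_*^2/(72R^2))$.

**Proof.** Define $\beta_\pm$ by $u(\beta_-)=u_*/2$ and $u(\beta_+)=2u_*$. By (5), $v_{\beta_\pm}\le6R^2$. The multiplicative Chernoff bound shows that the average of $v_{\beta_-}$ exceeds twice its mean with probability at most $\exp(-n'u_*^2/(72R^2))$. The same bound holds for the average of $v_{\beta_+}$ falling below half its mean. Outside these events, monotonicity gives $\beta_-\le\hat\beta\le\beta_+$. ∎

### B.2 Scores

**Proof of Lemma 4.2.** We drop $\mu$ from the notation. Let $\mathcal G$ be the set of functions satisfying the first two conditions of (2). It is a closed ball in a finite-dimensional Euclidean space. The function $dQ_\nu/dQ_t-1$ satisfies the first condition, because $(i,\mathbf o)$ has the same law under both measures. Therefore
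$$\max_{g\in\mathcal G}\{\bar\nu-t-\mathbb E_{Q_\nu}[g]\}=\bar\nu-t+G\,\chi(Q_\nu\|Q_t).$$
The right side is nonnegative for all $\nu$ exactly when $\Gamma_I(\mu,t)\le G$. If $g$ satisfies (2), the left side is nonnegative, which proves one direction.

Conversely, suppose the right side is always nonnegative. For each finite $F\subset I$, the minimax theorem gives $g\in\mathcal G$ satisfying the third condition for all $z\in F$. These conditions are closed and $\mathcal G$ is compact, so a single $g$ satisfies all of them. ∎

**Lemma B.2.** Let $T_\beta=\mathbb E[h_\beta(x,a)S]$ and $A=2K+\kappa\ell\sqrt K\,G$. Then
$$T_\beta\le\mathbb E_{\rm ref}[h_\beta\xi]+A\beta\varepsilon,\qquad T_\beta\ge-2Au(\beta)\varepsilon,\qquad \mathbb E[(h_\beta S)^2]\le\kappa G^2u(\beta)^2 .$$

**Proof.** Put $\tilde r=\hat r+\xi$ and $\varepsilon(x)^2=\mathbb E_{\rm ref}[\xi^2\mid x]$. Then $\tilde r\in[-R,2R]$ and $|\xi|\le2R$. By shift invariance, labels may be regarded as generated by $\tilde r$.

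Condition on a rare $(x,a)$. Let $\hat{\mathbf r}$ and $\tilde{\mathbf r}$ be the values of $\hat r$ and $\tilde r$ on the $K$ responses. Let $\mathbf r'$ be $\hat{\mathbf r}$ with coordinate $i$ replaced by $\tilde r(x,a)$. Define
$$L=\frac{P(y\mid\tilde{\mathbf r})}{P(y\mid\hat{\mathbf r})},\qquad L'=\frac{P(y\mid\mathbf r')}{P(y\mid\hat{\mathbf r})}.$$
Both ratios are at most $\kappa$, so Definition 2.1 gives
$$|L'-1|\le\kappa\ell|\xi(x,a)|,\qquad |L-L'|\le\kappa\ell\max_{j\ne i}|\xi(x,a_j)|.$$
Let $\mathbb E_0$ denote conditional expectation when $y\sim P(\cdot\mid\hat{\mathbf r})$. Then
$$\mathbb E[S\mid x,a]=\mathbb E_0[SL']+\mathbb E_0[S(L-L')].$$
The first term equals $\mathbb E_{Q_{\tilde r(x,a),\mu_x}}[g_{x,a}]$, which is at most $\xi(x,a)$ by (2). It also equals $\mathbb E_0[S(L'-1)]$, which is at least $-G\kappa\ell|\xi(x,a)|$. The other responses are drawn from $\pi_{\rm ref}$, so Cauchy–Schwarz bounds the second term by $G\kappa\ell\sqrt K\varepsilon(x)$ in absolute value.

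If $(x,a)$ is not rare, then $S=0$. In this case $h_\beta(x,a)\le2K\beta$, since $h_\beta$ is nondecreasing in $\hat r$ and has conditional mean $\beta$.

Now multiply by $h_\beta$ and integrate, using $\mathbb E_{\rm ref}[h_\beta\,\varepsilon(x)]\le\beta\varepsilon$. We obtain
$$-G\kappa\ell\,u(\beta)\varepsilon-G\kappa\ell\sqrt K\beta\varepsilon\ \le\ T_\beta\ \le\ \mathbb E_{\rm ref}[h_\beta\xi]+2K\beta\varepsilon+G\kappa\ell\sqrt K\beta\varepsilon .$$
As $\beta\le u(\beta)$, this proves the first two claims. The third follows from $\mathbb E_0[S^2L]\le\kappa G^2$. ∎

### B.3 Proof of Theorem 4.3

**Concentration.** Fix $k$ with $u_k\le R$, and let $n'=\lfloor n/2\rfloor$. Then $n\ge4^k\cdot500^2\iota$, so $n'\ge n/3$ and $N_k\le9(k+1)\iota\le n'$. By Lemma B.1,
$$u_k/2\le u(\beta_k)\le2u_k\tag{6}$$
except with probability $2e^{-(k+1)\iota}$.

Condition on a value of $\mathcal D_1$ for which (6) holds. Each block has at least $n'/(2N_k)$ samples, each of variance at most $4\kappa G^2u_k^2$. By Chebyshev's inequality, a block mean deviates from $T_{\beta_k}$ by more than $u_k^2/16$ with probability at most
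$$\frac{2048N_k\kappa G^2}{n'u_k^2}\le\frac{2048\cdot27}{500^2}<\frac14 .$$
Hoeffding's inequality for the number of such blocks gives
$$|\hat T_k-T_{\beta_k}|\le u_k^2/16\tag{7}$$
except with probability $e^{-N_k/8}\le e^{-(k+1)\iota}$. Since $\sum_{k\ge0}3e^{-(k+1)\iota}\le\delta$, we may assume (6) and (7) at every level.

**Accepted policies are good.** If level $k$ is accepted, then $T_{\beta_k}\ge-3u_k^2/16\ge-u(\beta_k)^2$. Lemma B.2 gives $u(\beta_k)^2+\mathbb E_{\rm ref}[h_{\beta_k}\xi]\ge-A\beta_k\varepsilon$. Substituting into (1),
$$J(\pi)-J(\hat\pi)\le(2u_k+\varepsilon+A\varepsilon)\sqrt{\mathcal C^\pi}.\tag{8}$$
If the loop instead reaches an index with $u_k>R$, then (8) holds trivially for that index.

**The algorithm stops in time.** If $64A\varepsilon\le u_k\le R$, Lemma B.2 gives $T_{\beta_k}\ge-4Au_k\varepsilon\ge-u_k^2/16$, so level $k$ is accepted. The final index therefore satisfies $u_k\le\max\{u_0,128A\varepsilon\}$. By (8), the regret is at most $(2u_0+258A\varepsilon)\sqrt{\mathcal C^\pi}$.

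**The choice of $G$.** Let $(x,a)$ be rare, put $t=\hat r(x,a)$, and let $\mu'$ be $\mu_x$ conditioned on $[0,t)$. The quantity $\chi(Q_{\nu,\mu_x}\|Q_{t,\mu_x})^2$ is the average of a nonnegative function of $(i,\mathbf o)$. All opponents lie below $t$ with probability at least $1/2$, so this quantity is at least $\frac12\chi(Q_{\nu,\mu'}\|Q_{t,\mu'})^2$. Shifting all rewards by $R$ gives $\Gamma_{[-R,2R]}(\mu_x,t)\le\sqrt2\,\Gamma_{3R}$. ∎

## C Proofs of the Lower Bounds

### C.1 A Common Construction

Fix a finitely supported $\nu$ on $[0,R]$ and numbers $\bar\nu<\theta<t\le R$. Put $\Delta=\min\{t-\theta,\theta-\bar\nu\}$. Prompts are vectors $x=(x_1,\dots,x_N)\sim\nu^{\otimes N}$, and $\pi_{\rm ref}$ does not depend on the prompt.

There is a *risky* response $\star$ of reference probability $p$. Define rewards $r_0,\dots,r_N$ by
$$r_0(x,\star)=t,\qquad r_j(x,\star)=x_j\quad(1\le j\le N).$$
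Every other response has a constant reward, the same under all $r_j$. The largest of these constants is $\theta$, attained by a *safe* response. Whichever $r_j$ is true, the model $r_0$ has $\varepsilon^2\le R^2p$.

Let $\mathbb P_j$ be the law under $r_j$ of the data and the algorithm's internal randomness. Let $\mathsf L_j=d\mathbb P_j/d\mathbb P_0$, and write $\mathbb E_0$ for expectation under $\mathbb P_0$.

**Lemma C.1.** Suppose that for all distinct $j,k\ge1$,
$$\mathbb E_0[\mathsf L_j\mathsf L_k]\le1.01,\qquad \mathbb E_0[\mathsf L_j^2]\le10^{-4}N\Delta^2/R^2 .\tag{9}$$
Then for every algorithm, either $\mathbb P_0(J(\hat\pi)\le t-\Delta/2)\ge1/3$, or $\mathbb P_j(J(\hat\pi)\le\theta-\Delta/4)\ge1/3$ for some $j\ge1$. In each case $J$ is computed with the true reward.

**Proof.** Let $f(x)=\hat\pi(\star\mid x)$ and $E=\{\mathbb E_xf>1/2\}$. Outside $E$, the value of $\hat\pi$ under $r_0$ is at most $t-\Delta/2$. We may therefore assume $\mathbb P_0(E)\ge2/3$.

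Let $\bar{\mathbb P}=\frac1N\sum_{j\ge1}\mathbb P_j$. By (9), $\chi(\bar{\mathbb P}\|\mathbb P_0)^2\le0.0101$. The total variation distance is then at most $0.06$, so $\bar{\mathbb P}(E)\ge0.6$.

Next we show that the policy cannot exploit the relevant coordinate. Let $F_j=\{\operatorname{Cov}_x(f,x_j)>\Delta/4\}$. The coordinates are independent, so Bessel's inequality gives
$$\sum_j\operatorname{Cov}_x(f,x_j)^2\le\operatorname{Var}(f)\operatorname{Var}(\nu)\le R^2/16 .$$
Thus at most $R^2/\Delta^2$ of the events $F_j$ occur together. By Cauchy–Schwarz and (9),
$$\frac1N\sum_j\mathbb P_j(F_j)\le\Big(\max_j\mathbb E_0[\mathsf L_j^2]\cdot\frac1N\sum_j\mathbb P_0(F_j)\Big)^{1/2}\le0.01 .$$
Hence $\mathbb P_j(E\setminus F_j)\ge1/2$ for some $j$. On this event, under $r_j$,
$$J(\hat\pi)\le\theta+(\bar\nu-\theta)\,\mathbb E_xf+\operatorname{Cov}_x(f,x_j)\le\theta-\Delta/4 .\qquad∎$$

Both moments in (9) factor over independent samples. For one sample, let $L_j$ be the likelihood ratio and $\bar L$ its average over $x_j$. The ratio $L_j$ is at most $\kappa$, and equals one unless $\star$ is among the $K$ responses. Under $\mathbb P_0$, the coordinates $x_j$ and $x_k$ are independent of each other and of $(a_{1:K},y)$. Therefore
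$$\mathbb E_0[L_j^2]\le1+Kp\kappa,\qquad \mathbb E_0[L_jL_k]=1+V,\qquad V:=\mathbb E_0[(\bar L-1)^2]\le Kp\kappa .\tag{10}$$

### C.2 Proof of Theorem 3.1

Let $\theta=3R/4$, and let $\nu$ put mass $q$ on $R$ and $1-q$ on $0$. Define $t$ by
$$\sigma(t-\theta)=q\,\sigma(R/4)+(1-q)\,\sigma(-3R/4).\tag{11}$$
At $q=3/4$ the right side is $\frac12+\frac18[3\tanh(R/8)-\tanh(3R/8)]$. This exceeds $1/2$ by strict concavity of $\tanh$ on $[0,\infty)$. Fix $q<3/4$ for which it still exceeds $1/2$. Then $\bar\nu<\theta<t<R$, and $\Delta$ depends only on $R$.

Use only the risky and safe responses, with $p=1/M$ and $N=\lfloor e^D\rfloor-1$. Let $\pi^\star$ always play $\star$, so that $\mathcal C^{\pi^\star}=M$.

For a singly labeled pair, $V=0$. Indeed, a pair of identical responses gives a fair coin under every reward, and (11) matches the label law for the other pairs. With $\kappa=e^{8R}$, (10) now gives
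$$\mathbb E_0[\mathsf L_j\mathsf L_k]\le e^{2\kappa m/M}\le e^{2\kappa c},\qquad \mathbb E_0[\mathsf L_j^2]\le e^{2\kappa(n+m)/M}\le e^{2\kappa c(D+1)} .$$
So (9) holds when $c$ is small enough in terms of $R$ and $D\ge1/c$.

The first alternative of Lemma C.1 gives (a). For the second, $J(\pi_{\rm ref})\ge\theta-R/M\ge\theta-\Delta/8$ once $c\le\Delta/(8R)$, which gives (b). ∎

### C.3 Proof of Theorem 4.4

The upper bound is Theorem 4.3 with $\delta=1/4$. For the lower bound, suppose an algorithm achieves price $\Lambda$. Take $t\in(0,R]$, $\mu$ supported on $[0,t)$, and $\nu$ supported on $[0,R]$ with $\gamma:=t-\bar\nu>0$. Write $\chi=\chi(Q_{\nu,\mu}\|Q_{t,\mu})$.

Mixing $\nu$ with the point mass at $t$ multiplies $\gamma$ and $\chi$ by the same factor. We may thus assume that $\theta:=t-\gamma/2\ge\max\operatorname{supp}\mu$. Then $\Delta=\gamma/2$.

Give the risky response probability $p$ and the safe response probability $\sqrt p$. Put the remaining mass on *common* responses whose rewards have law $\mu$. Set $\hat r=r_0$ and $n=\lceil25\Lambda^2/(\gamma^2p)\rceil$. The assumed guarantee has two consequences, each with probability at least $3/4$.

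- Under $r_0$, the regret against the risky response is at most $\Lambda/\sqrt{pn}\le\gamma/5<\Delta/2$.
- Under $r_j$, the regret against the safe response is at most $\Lambda p^{-1/4}(R^2p+1/n)^{1/2}$. This is less than $\Delta/4$ for small $p$.

Both alternatives of Lemma C.1 are false, so (9) fails. Its second inequality holds for large $N$, by (10). Hence the first fails, and $nV\ge\log1.01$.

Given that a sample contains one risky and $K-1$ common responses, the mean of $(\bar L-1)^2$ is exactly $\chi^2$. This event has probability at most $Kp$. All other samples containing $\star$ have total probability at most $K^2p(p+\sqrt p)$. Therefore
$$V\le Kp\chi^2+K^2p(p+\sqrt p)\kappa .$$
Letting $p\to0$ yields $25K\Lambda^2\chi^2/\gamma^2\ge\log1.01$. In particular $\chi>0$ and $\Lambda\ge\gamma/(60\sqrt K\chi)$. Take the supremum over $(\mu,t,\nu)$. ∎

For a given $\mu$, this argument uses only instances in which every $\mu_x$ is arbitrarily close to $\mu$ in total variation.

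## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

The listed protocols satisfy Definition 2.1, since each probability is a constant times a product of softmax probabilities. For a tie at margin $z$, the probability is $(e^{2\tau}-1)\sigma(z-\tau)\sigma(-z-\tau)$. For random relabeling, $\ell=4$ works for every $\alpha$.

**Upper bounds.** Let $I$ be an interval of length $3R$ containing $t$, $z$ and $\operatorname{supp}\mu$. Put $\omega=e^{z-t}-1$.

Call an event $E$ *logistic* if $Q_{z,\mu}(E\mid i,\mathbf o)=\sigma(z-\vartheta)$ for some $\vartheta=\vartheta(i,\mathbf o)$. With $q=\sigma(t-\vartheta)$, the residual $U_E=(\mathbf 1_E-q)/(q(1-q))$ has conditional mean
$$\psi_q=\frac{\omega}{1+q\omega}.$$
We have $1+q\omega\in[e^{-3R},e^{3R}]$ and $\log(1+\omega)\ge\omega-\omega^2/(1+\omega)$. Hence
$$\psi_q\le\omega\le z-t+e^{3R}\omega^2,\qquad \psi_q\psi_{q'}\ge e^{-6R}\omega^2,\qquad \psi_q-\psi_{q'}=(q'-q)\psi_q\psi_{q'} .\tag{12}$$
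Suppose a statistic $g_2$ is conditionally centered at $z=t$ and has mean at least $e^{-6R}\omega^2$ for all $z\in I$. Then $g=U_E-e^{9R}g_2$ satisfies (2), with $G$ equal to its norm. We construct $g_2$ in each case. All values of $q$ below are bounded away from $0$ and $1$ in terms of $R$ and, for ties, $\tau$.

- *Second label.* Take $\alpha^{-1}$ times the product of the two residuals when a second label is present, and zero otherwise. The conditional mean is $\psi_q^2$ and the norm is $\lesssim_R\alpha^{-1/2}$.
- *Ties.* The events "win" and "win or tie" are logistic, with $\vartheta=o+\tau$ and $\vartheta=o-\tau$. Take $g_2=(U_E-U_{E'})/(q'-q)$. Its conditional mean is $\psi_q\psi_{q'}$, and it is bounded in terms of $R$ and $\tau$.
- *Rankings.* Use the same formula with the events "beats the first opponent" and "beats the first two opponents". These have $\vartheta=o_1$ and $\vartheta=\log(e^{o_1}+e^{o_2})$.
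- *Single labels with spread.* Here $q=\sigma(t-o)$ is random, with standard deviation $\gtrsim_Rs$. Take $g_2=-(q-\mathbb Eq)U_E/\operatorname{Var}(q)$, which has norm $\lesssim_R1/s$. If $q'$ is an independent copy of $q$, then (12) shows that its mean is
$$\frac{\mathbb E[(q-q')^2\psi_q\psi_{q'}]}{\mathbb E[(q-q')^2]}\ge e^{-6R}\omega^2 .$$

Lemma 4.2 and Theorem 4.3 give all the stated upper bounds.

**Lower bounds.** We apply Appendix C.3, starting with $(\theta,t,\nu)$ from (11).

- For $\mu=\delta_\theta$, a single label has $\chi=0$, and random relabeling has $\chi^2\le\alpha\kappa$.
- For $\mu$ uniform on $\{\theta-4s,\theta\}$, the standard deviation is $2s$. The win probabilities under $\nu$ and $t$ differ by at most $2s$, so $\chi\lesssim_Rs$. The remark at the end of Appendix C.3 gives the restricted lower bound.
- For best-of-$K$ with $K\ge3$, take instead $\mu=\delta_0$ and $\nu$ uniform on $\{0,1/2\}$. The win probability $\sigma(z-\log(K-1))$ is strictly convex on $[0,1/2]$. The value $t$ that matches its $\nu$-average therefore exceeds $\bar\nu$. Given a loss, the winner is uniform among the opponents, so $\chi=0$.

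Finally, consider a symmetric winner-only pair protocol, with continuous win probability $p(z)$ at margin $z$. If $p$ is constant on $(0,\infty)$, two different positive margins give $\chi=0$. Otherwise choose $z_-,z_0,z_+>0$ with $p(z_-)<p(z_0)<p(z_+)$. Fix a sufficiently small $\eta>0$. For every $Z>0$, some mixture with mass $\eta$ on $-Z$ and the rest on $\{z_-,z_+\}$ has win probability $p(z_0)$. Its mean is below $z_0$ when $Z$ is large. After a shift, this gives $\Gamma_R=\infty$ for all large $R$. ∎

### D.2 Proof of Theorem 5.2

**Upper bound.** We may assume $n\ge2$. Use $n'=\lfloor n/2\rfloor$ singly labeled pairs to compute
$$\hat r\in\arg\max_{r\in\mathcal R}\Big\{\sum\log P_r-2d(r)\Big\},$$
where $P_r$ is the probability of the observed label under $r$. We bound its error following Barron and Cover (1991). Put $H^2(r)=1-\mathbb E\sqrt{P_r/P_{r^\star}}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
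$$\tfrac12\sum\log(P_r/P_{r^\star})\le-n'H^2(r)+d(r)+\log(2/\delta)\qquad\text{for all }r .$$
At $r=\hat r$ the left side is at least $d(\hat r)-d^\star$, so $H^2(\hat r)\le(d^\star+\iota)/n'$.

The mean squared error of the win probabilities is at most $2H^2(\hat r)$. It is at least $2\sigma'(R)^2\varepsilon^2$, because the mean squared margin error is $2\varepsilon^2$. Hence $\varepsilon^2\lesssim_R(d^\star+\iota)/n$.

If $\iota/m\le D/n$, run $\chi$Stop on the doubly labeled pairs with confidence parameter $\delta/2$.

Otherwise set $u_*=c_R\sqrt{(D+\iota)/n}$. Take $c_R$ large enough that $u_*\ge2\varepsilon$ on the event above, and that the failure probability in Lemma B.1 is at most $\delta/2$. If $u_*>R$, any policy suffices. If not, apply Lemma B.1 to $n'$ unused prompts and return $\pi_{\hat\beta}$. Then $\varepsilon\le u(\hat\beta)\le2u_*$, so (1) bounds the regret by $3u_*\sqrt{\mathcal C^\pi}$.

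**Lower bound.** Let $c$ be the constant of Theorem 3.1. Apply that theorem with $D-1$ in place of $D$ and with $M=c^{-1}\max\{n/(D-1),m\}$. Assign $d(r_0)=1$ and $d(r)=D$ for all other $r$, so that $\sum_re^{-d(r)}\le2/e$.

Alternative (a) forces $M(B/n+\zeta)\ge c^2$. Alternative (b) forces $BD/n+\zeta\ge c^2$, and hence $\zeta\ge c^2/2$ if $c'\le c^2/2$. Since $D\le n$, either conclusion gives the claim for small enough $c'$. ∎

## E Proofs for Section 6

**Proof of Theorem 6.1.** For $q\in[\sigma(-R),\sigma(R)]$ we have $1/(q(1-q))\le2e^R$. It follows that $|Z_f|\le R+2e^R+2e^{2R}\le b$, and that the second derivative of $\sigma^{-1}$ is at most $4e^{2R}$ in absolute value on this interval.

Fix $(x,a,a')$ with true margin $z$, and let $p=\sigma(z)$. Taylor's theorem gives
$$\Big|z-f-\frac{p-q}{q(1-q)}\Big|\le2e^{2R}(p-q)^2 .$$
By conditional independence, $(y_1-q)(y_2-q)$ has mean $(p-q)^2$, which is at most $(z-f)^2/16$. Hence
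$$z-\tfrac14e^{2R}(z-f)^2\le\mathbb E[Z_f\mid x,a,a']\le z .$$
Writing $W=W_{\pi,f}$, we obtain $W\ge0$, $\mathbb E[W^2]\le\mathcal C^\pi$, and
$$0\le J(\pi)-J(\pi_{\rm ref})-(2b\,\mathbb E[W]-b)\le\tfrac14e^{2R}\mathcal E(\pi,f).\tag{13}$$

Apply Markov's inequality to $\prod(1+\eta W)$ and to its reciprocal, using $(1+w)^{-1}\le1-w+w^2$ for $w\ge0$. With probability at least $1-\delta$, for all $(\pi,f)\in\mathcal F$ and $\eta\in\mathcal H$,
$$m\eta\,\mathbb E[W]-m\eta^2\mathcal C^\pi-\iota_{\mathcal F}\le\sum\log(1+\eta W)\le m\eta\,\mathbb E[W]+\iota_{\mathcal F}.$$
The right inequality and (13) prove the first inequality in (4). The left inequality gives, for every $\eta\in\mathcal H$,
$$2b\,\mathbb E[W]-b-\mathsf{LCB}(\pi,f)\le2b\Big(\eta\,\mathcal C^\pi+\frac{2\iota_{\mathcal F}}{\eta m}\Big).$$
If $\mathcal C^\pi\iota_{\mathcal F}\ge m$, the second inequality in (4) is trivial because $\mathsf{LCB}\ge-R$. Otherwise $\eta_*=\sqrt{\iota_{\mathcal F}/(m\mathcal C^\pi)}$ lies in $[1/m,1]$, so $\mathcal H$ contains some $\eta\in[\eta_*,2\eta_*]$. For this $\eta$ the last display is at most $8b\sqrt{\mathcal C^\pi\iota_{\mathcal F}/m}$. Together with (13), this proves (4).

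The regret bound follows from $J(\hat\pi)-J(\pi_{\rm ref})\ge\mathsf{LCB}(\hat\pi,\hat f)\ge\mathsf{LCB}(\pi,f)$. ∎

**Proof of Corollary 6.2.** The first-order conditions for $\pi^\star_\beta$ state that $\beta\phi(w_{\pi^\star_\beta})$ equals $r^\star$ up to a function of $x$ (Huang et al., 2024, Section 3.2). The margin paired with $(\pi^\star_\beta,\beta)$ therefore has $\mathcal E=0$.

Optimality of $\pi^\star_\beta$ and the bounds $0\le D_{\rm KL}(\pi\|\pi_{\rm ref})\le\mathcal C^\pi-1$ give
$$J(\pi)-J(\pi^\star_\beta)\le\tfrac32\beta\,\mathcal C^\pi-\tfrac12\beta\,\mathcal C^{\pi^\star_\beta}.$$
Theorem 6.1 and the AM–GM inequality give
$$J(\pi^\star_\beta)-J(\hat\pi)\le24e^{2R}\sqrt{\mathcal C^{\pi^\star_\beta}\iota_{\mathcal F}/m}\le\tfrac12\beta\,\mathcal C^{\pi^\star_\beta}+\frac{288e^{4R}\iota_{\mathcal F}}{\beta m}.$$
Adding the two inequalities proves the claim. ∎
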